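# Which Markov Blankets Does Local Causal Structure Learning Need under Latent Variables and Selection Bias?

Claude

*Autonomous unpublished manuscript*

## Abstract

Local causal discovery orients the edges at a target by learning small graphs over one Markov blanket after another. The most recent methods for latent variables and selection bias open the blankets of vertices potentially anterior to the target, and are claimed to be complete. We ask which blankets are actually needed, and show that the potentially anterior ones are neither sufficient nor all necessary. Two DAGs on seven variables refute the completeness claim, and about half of the target's blanket may have to be opened downstream.

We then locate the evidence for every mark of the global partial ancestral graph. A blanket that shows an arrowhead from its center into a vertex shows all arrowheads into that vertex. Away from undirected edges, only the first FCI rule carries arrowheads beyond a blanket. The tail of a directed edge can be derived among the neighbors of its head. These results give a sound and complete algorithm that stays within distance two of the target, apart from searches for the nearest collider. The distance two cannot be reduced, and for a broad class of targets the algorithm is optimal on every instance up to an additive term equal to the size of the target's blanket.

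## 1 Introduction

Many observational studies concern the direct causes and effects of one variable, such as a gene or a clinical outcome. Local methods address this by learning a graph over the Markov blanket (MB) of the target, and then opening further blankets until a stopping rule applies (Wang et al., 2014; Gao and Ji, 2015).

Xie et al. (2024) extended this approach to latent variables. The LoCaLS algorithm of Li et al. (2026a) also allows selection bias. It opens only vertices with a potentially anterior path to the target, on the grounds that information cannot reach the target from anywhere else. The following example shows that it can.

**Example 1 (A Downstream Mediator).** Two regulators $B_1,B_2$ act on a gene $T$, which starts a cascade $T\to Y_1\to Y_2$. A readout $Z$ is a child of all five variables. In a second system, the step from $Y_1$ to $Y_2$ passes through a measured gene $J$ that is not adjacent to $Z$. Global discovery identifies $T\to Z$ in the second system, but only $T\circ\!\!\to Z$ in the first. Yet $T$, $B_1$ and $B_2$ have the same blankets in both systems, with the same independences inside them.

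This leads to the following question.

> ★ *Which Markov blankets must be opened to determine the edges at a target and all their identifiable marks?*

Our contributions are as follows.

- We prove that downstream blankets are necessary, even when the true graph is a DAG. This refutes the completeness theorems of Li et al. (2026a,b).
- We prove three locality theorems that identify which blankets contain the evidence for each arrowhead and each tail.
- We give a sound and complete algorithm, StarLearn, describe the region it opens, and prove lower bounds for both parts of that region.

## 2 Related Work

**Local structure learning.** Xie et al. (2024) and Li et al. (2026a) show that one blanket recovers the adjacencies of its center and certain unshielded colliders. Li et al. also show that locally learned marks are sound on true edges. We build on these results, which our counterexample does not affect.

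The counterexample concerns Theorems 4 and 5 of Li et al. (2026a). It also applies to Theorem 4 of Li et al. (2026b), whose LoCL algorithm uses the same expansion rule for cyclic models. Liu et al. (2026, Remark 2) report that a related stopping rule can lose information in their method for multiple interventional datasets. Our obstruction is observational and applies to every method confined to upstream blankets.

**Global structure learning.** The orientation rules of FCI (Spirtes et al., 2000) are complete for arrowheads (Ali et al., 2005; Zhang, 2008), and Zhang (2007, 2008) completed them for tails. Our proofs follow a run of these rules and rely on their property P1, which extends a lemma of Meek (1995). Claassen and Heskes (2011) derive all marks from minimal independences, without confining those independences to given blankets. Theorem 3(b) is a local analogue, for ancestral graphs, of the parent-to-child edge labeling of Chickering (1995).

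**MB learning.** We treat blanket discovery as a subroutine. Total conditioning (Pellet and Elisseeff, 2008) is one valid choice.

## 3 Preliminaries

### 3.1 Ancestral Graphs

Let $\mathcal M$ be a maximal ancestral graph (MAG) over the observed variables $\mathbf O$, with undirected edges allowed (Richardson and Spirtes, 2002). A *member* is a MAG Markov equivalent to $\mathcal M$. The partial ancestral graph (PAG) $\mathcal P$ shows the marks common to all members and has circles elsewhere. An asterisk stands for any mark. In a MAG, $X\in\mathrm{Ant}(Y)$ if some path from $X$ to $Y$ has a tail at the start of each edge.

A path in $\mathcal P$ is *potentially anterior* if no edge has an arrowhead at its start. We write $X\preceq Y$ if $X=Y$ or such a path leads from $X$ to $Y$. The path is *potentially directed* if, in addition, no edge has a tail at its end. A path or walk is *uncovered* if vertices two steps apart on it are distinct and nonadjacent. Distances are measured in the skeleton.

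Define
$$\mathrm{In}(X)=\{Y: Y\ast\!\!\to X\text{ in }\mathcal P\},\qquad \mathrm{Out}(X)=\{Y:X\in\mathrm{In}(Y)\},\qquad \mathrm{Up}(X)=\mathrm{In}(X)\setminus\mathrm{Out}(X).$$

**Definition 1 (Roots and Collider Vertices).** A vertex $A$ is a *root* if $\mathrm{In}(A)=\emptyset$. Its *root component* $\mathbf K(A)$ is its connected component in the subgraph induced by the roots.

A vertex is *paired* if it lies on a bidirected edge of $\mathcal P$. It is a *collider vertex* if it is paired or is the middle of an unshielded collider. For a non-root $A$, let $\rho(A)$ be the least length of a potentially anterior path from a collider vertex to $A$. This is finite by Lemma 1(d).

### 3.2 Markov Blankets and Local PAGs

The blanket $\mathrm{MB}(V)$ consists of the vertices joined to $V$ by a collider path, including a single edge. It is the same in all members (Li et al., 2026a, Proposition 1). Put $\mathrm{MB}^+(V)=\mathrm{MB}(V)\cup\{V\}$.

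The *local PAG* $\mathcal L_V$ is the PAG of the marginal of $\mathcal M$ over $\mathrm{MB}^+(V)$. We write $V\Rightarrow X$ when $V\ast\!\!\to X$ in $\mathcal L_V$.

### 3.3 Problem Formulation

We assume the Markov and faithfulness conditions and an independence oracle. The *star* of a target $T$ is the set of edges of $\mathcal P$ at $T$, with the marks at both ends. To *open* $V$ is to obtain $\mathcal L_V$. A method may open $T$ or any vertex named in an earlier answer, and must return the star.

**Definition 2 (Sufficient Set).** A set $\mathbf R$ is *sufficient* for $(\mathcal M,T)$ if every MAG, on any vertex set, that has the same $\mathcal L_V$ for all $V\in\mathbf R$ also has the same star at $T$.

A correct method must open a sufficient set. Knowing $\mathbf O$ in advance does not remove the lower bounds below. One can pad the graph with many isolated vertices and use unopened ones as the new vertices in our constructions.

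## 4 Locality in Causal Structure Learning

We divide the problem into two questions.

> ★ ***Q1.*** *Must a local method look downstream of the target?*
>
> ★ ***Q2.*** *Which blankets contain the evidence for a given mark of the global PAG?*

Section 4.1 answers Q1 and Section 4.2 answers Q2. Sections 4.3 and 4.4 give the algorithm and its cost. Proofs are in Appendix B.

### 4.1 Limits of Upstream Expansion

For $k\ge2$, let $\mathcal G_k$ be the DAG with edges
$$B_1\to T\leftarrow B_2,\qquad T=Y_0\to Y_1\to\cdots\to Y_k,$$
and one more vertex $Z$ that is a child of all the others. For $0\le i<k$, obtain $\mathcal G_k^i$ by replacing $Y_i\to Y_{i+1}$ with $Y_i\to J\to Y_{i+1}$.

**Theorem 1 (Downstream Blankets Are Necessary).** The PAG of $\mathcal G_k$ has $T\circ\!\!\to Z$, and the PAG of $\mathcal G_k^i$ has $T\to Z$. Every vertex of $\mathcal G_k$ other than $Y_i,Y_{i+1}$ has the same local PAG in both graphs. Hence every sufficient set for $(\mathcal G_k,T)$ contains at least $\lfloor|\mathrm{MB}(T)|/2\rfloor-2$ vertices at distance two from $T$ that are not potentially anterior to $T$.

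**Corollary 1.** No method that opens only $T$ and vertices potentially anterior to $T$ is sound and complete. In particular, LoCaLS and LoCL are not complete.

### 4.2 Foundations of Complete Local Learning

Let $\mathbf H_V$ consist of $V$ and the endpoints of all walks $V\ast\!\!\to X_1\leftrightarrow\cdots\leftrightarrow X_m$ in $\mathcal P$, where $m\ge1$.

**Theorem 2 (One Arrowhead Settles a Vertex).** Suppose that $V\Rightarrow X$, or that $X\in\mathbf H_V$ is paired. Then
$$\mathrm{In}(X)=\{Y:Y\ast\!\!\to X\text{ in }\mathcal L_V\}.$$

In particular, every bidirected edge of $\mathcal P$ appears in the local PAG of each endpoint. The next theorem accounts for the arrowheads that a blanket misses.

**Theorem 3 (Propagation of Arrowheads).** Let $V$ lie on no undirected edge of $\mathcal P$, and let $X$ be adjacent to $V$.

(a) $V\ast\!\!\to X$ is in $\mathcal P$ if and only if either $V\Rightarrow X$, or $X\notin\mathrm{In}(V)$ and some $U\in\mathrm{In}(V)$ is nonadjacent to $X$.

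(b) If $X\notin\mathrm{In}(V)$, then $\mathrm{In}(X)$ is computable in polynomial time from $\mathcal L_V$ and $\mathrm{In}(V)$.

The second alternative in (a) is Zhang's rule R1 (Appendix A). By (b), moving downstream from a vertex whose arrowheads are known requires no new search.

We now turn to tails. Let $\mathcal P^+$ be obtained by keeping the skeleton and arrowheads of $\mathcal P$, putting circles elsewhere, and exhaustively applying the selection rules R5–R7. All tails of $\mathcal P^+$ are at roots, and those in one root component depend only on the edges incident to it. On edges without arrowheads, $\mathcal P^+$ agrees with $\mathcal P$.

**Definition 3 (Basic Pair).** An ordered adjacent pair $(V,Y)$ is *basic* if one of the following holds:

1. $\mathcal L_V$ has a tail at $V$ on the edge to $Y$;
2. $Y\notin\mathrm{In}(V)$, and some $U\in\mathrm{In}(V)$ is nonadjacent to $Y$;
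3. $\mathcal P^+$ has a tail at $V$ on the edge to $Y$.

For $A\in\mathrm{Up}(X)$, let $\Omega(A,X)$ be the set of vertices reachable from $A$ by potentially anterior paths inside $\mathrm{Up}(X)$, including $A$. Let $\Phi(A,X)$ be the least set that contains $X$ and contains each $V\in\Omega(A,X)$ satisfying either of the following conditions.

- **(T1)** $(V,Y)$ is basic for some $Y\in\Phi(A,X)$.
- **(T2)** Two uncovered potentially anterior walks inside $\Omega(A,X)$ lead from $V$ to $\Phi(A,X)$, and their second vertices are distinct and nonadjacent.

**Theorem 4 (Locality of Tails).** For $A\in\mathrm{Up}(X)$, the edge is $A\to X$ in $\mathcal P$ if and only if $A\in\Phi(A,X)$.

The global tail rules inspect paths that may run anywhere in the graph. In contrast, $\Omega(A,X)$ lies in both $\mathrm{MB}^+(A)$ and $\mathrm{MB}(X)$.

### 4.3 The StarLearn Algorithm

The algorithm records sets $\mathrm{In}(X)$ as they become known. After every opening, it applies the following rules exhaustively.

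- **(I1)** If $V$ is open and $V\Rightarrow X$, record $\mathrm{In}(X)$ by Theorem 2.
- **(I2)** If $V$ is open and lies on a bidirected edge of $\mathcal L_V$, record $\mathrm{In}(V)$ by Theorem 2.
- **(I3)** If $V$ is open and has a nonempty record, record $\mathrm{In}(X)$ for each neighbor $X\notin\mathrm{In}(V)$ by Theorem 3(b).

**Algorithm 1: Search($A$)**

1. Open $A$ and put it in a first-in, first-out queue.
2. While $A$ has no record and the queue is nonempty, remove its first vertex $V$. If $V$ has no record, *expand* it: open and append every neighbor $Y$ that has not been queued in this call and does not satisfy $V\Rightarrow Y$.
3. If $A$ still has no record, record $\mathrm{In}(V)=\emptyset$ for every $V$ expanded in this call.

**Algorithm 2: StarLearn($T$)**

1. Run Search($T$), and then Search($A$) for every $A\in\mathrm{Up}(T)$. Read the arrowheads of the star from the records.
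2. For each edge of the star with exactly one arrowhead, let $X$ be its head and $A$ its other end. Open $X$, and trace $\Omega(A,X)$ from $A$, opening its vertices. Put a tail at $A$ if $A\in\Phi(A,X)$, and a circle otherwise.
3. On edges of the star without arrowheads, use the marks of $\mathcal P^+$.

**Example 2.** In the second system of Example 1, the searches open $T,B_1,B_2$. Then $\Omega(T,Z)=\{T,Y_1\}$. Opening $Y_1$ reveals $Y_1\to Z$ in $\mathcal L_{Y_1}$. Since $(T,Y_1)$ is basic, two uses of (T1) give $T\to Z$.

**Theorem 5 (Soundness and Completeness of StarLearn).** For every MAG and target, StarLearn returns the star of $T$. Each vertex it opens either lies in $\mathrm{MB}^+(T)$ within distance two of $T$, or is opened by Search($A$) for some $A\in\{T\}\cup\mathrm{Up}(T)$. Moreover:

(a) If $A$ is not a root, Search($A$) stays within distance $\rho(A)+1$ of $A$.

(b) If $A$ is a root, Search($A$) stays within $\mathbf K(A)$ and its neighbors. It stays within $\mathbf K(A)$ if that component has no undirected edge in $\mathcal P$.

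### 4.4 Complexity Analysis

Apart from opening blankets, StarLearn takes time polynomial in the total size of the local PAGs it receives. In particular, (T2) is a reachability problem on ordered edges. The main cost is therefore the number of blankets opened.

If $T$ and all vertices of $\mathrm{Up}(T)$ are collider vertices, Theorem 5 confines the whole algorithm to distance two, however many ancestors $T$ has. The saving over upstream expansion can be unbounded. Consider the DAG with $A\to T\leftarrow B_m$ and $B_i\to B_{i+1}\leftarrow C_i$ for $1\le i<m$, where $m\ge2$. The circle at $A$ never resolves, so LoCaLS opens all $2m+1$ blankets. StarLearn opens five.

Theorem 1 shows that the distance two cannot be reduced. It also shows that the size of this part of the region is optimal in the worst case, up to a factor tending to two. The next theorem concerns the searches.

**Theorem 6 (Root Components Are Necessary).** Let $\mathbf K$ be a root component with no undirected edge in $\mathcal P$. Suppose that either $T\in\mathbf K$, or $T$ has a neighbor in $\mathbf K$ and every such neighbor $A$ satisfies $A\circ\!\!\to T$. Then every sufficient set contains $\mathbf K$.

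Combining Theorems 5 and 6 gives a guarantee for individual instances.

**Corollary 2.** If $T$ is a root and $\mathbf K(T)$ has no undirected edge in $\mathcal P$, then StarLearn opens at most $|\mathrm{MB}(T)|$ more blankets than a smallest sufficient set contains.

## 5 Conclusion and Future Work

The star of a target is determined by blankets within distance two, including downstream ones, together with searches for the nearest collider. Discriminating paths and long directed paths require no further exploration.

Our results concern the oracle setting, and we have not evaluated finite-sample performance. Optimality on every instance is proved only under the conditions of Corollary 2. In particular, Search may open more than is necessary in a root component with undirected edges. An optimal stopping rule for that case remains open.

## Appendix A: Supplementary Preliminaries

A path $\langle U,Q_1,\dots,Q_k,B,C\rangle$ with $k\ge1$ is *discriminating for $B$* if $U,C$ are nonadjacent and each $Q_i$ is a collider on the path and a parent of $C$. We write $\mathrm{Ant}^+(\mathbf S)$ for $\mathbf S$ together with its anterior vertices. We use four published results.

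**(F1) Marginals** (Richardson and Spirtes, 2002, Section 4.2 and Theorem 4.18). For $\mathbf W\subseteq\mathbf O$, the marginal MAG $\mathcal M_{\mathbf W}$ has exactly the m-separations of $\mathcal M$ within $\mathbf W$. Its mark at $U$ on an edge to $X$ is a tail exactly when $U\in\mathrm{Ant}(X)$ in $\mathcal M$.

**(F2) Separation** (ibid., Theorems 3.18 and 4.2). Nonadjacent vertices $U,X$ are m-separated by $\mathrm{Ant}^+(\{U,X\})\setminus\{U,X\}$. A set $\mathbf S$ m-separates them exactly when it separates them in the augmented graph of the subgraph induced on $\mathrm{Ant}^+(\{U,X\}\cup\mathbf S)$. Augmentation joins the ends of every collider path.

**(F3) Equivalence** (due to Spirtes and Richardson; see Zhang, 2007, Proposition 1). Equivalent MAGs have the same adjacencies and unshielded colliders. If a path is discriminating for $B$ in both, then $B$ is a collider on it in both or in neither.

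**(F4) Orientation** (Zhang, 2007, Main Theorem and Lemmas 2–4; full proofs in Zhang, 2008). Start from the skeleton with circles everywhere. Applying R0, then R1–R4 exhaustively, then R5–R10 exhaustively yields $\mathcal P$.

- **R0.** Orient the unshielded colliders.
- **R1.** If $A\ast\!\!\to B\circ\!\!-\!\!\ast C$ with $A,C$ nonadjacent, orient $B\to C$.
- **R2.** If $A\to B\ast\!\!\to C$ or $A\ast\!\!\to B\to C$ with $A,C$ adjacent, orient $A\ast\!\!\to C$.
- **R3.** If $A\ast\!\!\to B\leftarrow\!\!\ast C$ and $A\ast\!\!-\!\!\circ D\circ\!\!-\!\!\ast C$, with $A,C$ nonadjacent and $D,B$ adjacent, orient $D\ast\!\!\to B$.
- **R4.** On a discriminating path with $B\circ\!\!-\!\!\ast C$, orient $Q_k\leftrightarrow B\leftrightarrow C$ if $B$ is a collider in $\mathcal M$, and $B\to C$ otherwise.
- **R5.** Make an uncovered cycle of $\circ\!\!-\!\!\circ$ edges undirected.
- **R6, R7.** Put a tail at $B$ on $B\circ\!\!-\!\!\ast C$ if $A-B$ (R6), or if $A-\!\!\circ B$ with $A,C$ nonadjacent (R7).
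- **R8.** Turn $A\circ\!\!\to C$ into $A\to C$ if $A\to B\to C$ or $A-\!\!\circ B\to C$.
- **R9.** Do so if an uncovered potentially directed path $\langle A,B,\dots,C\rangle$ has $B,C$ nonadjacent.
- **R10.** Do so if two uncovered potentially directed paths lead from $A$ to parents of $C$, and their second vertices are distinct and nonadjacent.

Every PAG satisfies **P1**: $A\ast\!\!\to B\circ\!\!-\!\!\ast C$ implies $A\ast\!\!\to C$. Its $\circ\!\!-\!\!\circ$ edges form a chordal graph. One obtains a member by orienting that graph acyclically without unshielded colliders, and turning all $\circ\!\!\to$ and $-\!\!\circ$ edges into $\to$.

We also use an immediate consequence of ancestrality.

**(E)** In a MAG, consider a walk whose interior vertices are non-colliders. If its first edge starts with a tail, so does every edge. If its first edge ends with an arrowhead, all later edges are directed forward.

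## Appendix B: Proofs

### B.1 Auxiliary Lemmas

Fix a run of the rules in which R5–R7 precede R8–R10. This is allowed, since turning $\circ\!\!\to$ into $\to$ creates no premise of R5–R7. Paths used by R9 and R10 then remain potentially directed in $\mathcal P$. The word *earlier* always refers to this run.

Rules R5–R7 inspect tails only on edges without arrowheads, and no other rule places such tails. We may therefore let this block of the run follow the construction of $\mathcal P^+$. Its tails are at roots, because R5 and R6 act at ends of undirected edges and R7 moves along edges without arrowheads (Lemma 1(c)). This gives the properties of $\mathcal P^+$ stated in Section 4.2.

Each arrowhead $Y\ast\!\!\to X$ is placed in one of five ways: by R0, by R1, by R3, by R4 with $X$ as the discriminated collider, or by a *triangle step*. In a triangle step, there are earlier arrowheads $Y\ast\!\!\to B\ast\!\!\to X$ whose edges are not both bidirected in $\mathcal P$. This covers R2, and also the arrowhead at $C$ in R4, through $Q_k$.

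**Lemma 1.**

(a) In any PAG, suppose $A\ast\!\!\to B$, and the edge from $B$ to $C\ne A$ has no arrowhead at $B$. Then $A\ast\!\!\to C$ if $A,C$ are adjacent, and $B\to C$ otherwise.

(b) If $X\preceq Y$, then $Y\notin\mathrm{In}(X)$.

(c) If $Y\notin\mathrm{In}(X)$ is a neighbor of $X$, then $X\in\mathrm{In}(Y)$ or $\mathrm{In}(Y)=\mathrm{In}(X)$. In particular, if $X$ is not a root, neither is $Y$.

(d) A non-root $X$ is a collider vertex, or has a parent in $\mathcal P$ that received an arrowhead before $X$ did.

*Proof.* (a) If the mark at $B$ is a circle, use P1. If it is a tail, use ancestrality.

(b) Take a counterexample with a shortest path $X=Z_0,\dots,Z_n=Y$. Necessarily $n\ge2$. If $Y,Z_1$ were adjacent, (a) would give a shorter counterexample. So $n\ge3$ and $X\to Z_1$. An edge between $Z_{i-1}$ and $Z_{i+1}$ would either shorten the path or give a counterexample of length two. Thus the path is uncovered, and hence directed by (a). This contradicts $Y\ast\!\!\to X$.

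(c) If the edge has no arrowhead, apply (a) in both directions.

(d) Triangle steps and R3 need an earlier arrowhead at $X$. So the first one comes from R0, from the collider case of R4, or from R1. ∎

For a fixed $V$, write $\mathbf W=\mathrm{MB}^+(V)$, $\mathbf H=\mathbf H_V$ and $\mathcal L=\mathcal L_V$. An edge of $\mathcal L$ is *real* if it is also an edge of $\mathcal M$.

The marginal of every member is represented by $\mathcal L$. By (F1), each non-circle mark of $\mathcal L$ therefore states an anterior relation valid in every member. On a real edge, it is a mark of $\mathcal P$. Every edge of $\mathcal M$ within $\mathbf W$ is present in $\mathcal L$. An unshielded triple of $\mathcal L$ with two real edges has the same collider status as in $\mathcal M$.

A collider walk between distinct vertices shortens to a collider path. Hence $\mathbf H\subseteq\mathbf W$, and $\mathrm{In}(X)\subseteq\mathbf W$ for every $X\in\mathbf H$.

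The next lemma is essentially Theorem 1 and Lemma 8 of Li et al. (2026a). The idea goes back to the D-SEP sets of Spirtes et al. (2000).

**Lemma 2.** Let $U,X\in\mathbf W$ be nonadjacent in $\mathcal M$. They are nonadjacent in $\mathcal L$ in each of these cases:

1. $X=V$;
2. some member has a collider walk from $V$ ending with an arrowhead at $X$, and has $X\notin\mathrm{Ant}(U)$.

Consequently, if an edge of $\mathcal L$ between $X\in\mathbf H$ and $U$ is not real, then $X\ne V$, $U\notin\mathbf H$, and $X\in\mathrm{Ant}(U)$ in every member.

*Proof.* Work in the given member, or in $\mathcal M$ in case 1. Let $\mathbf A=\mathrm{Ant}^+(\{U,X\})$, and let $\mathbf S$ be the neighbors of $X$ in the augmented graph on $\mathbf A$. By (F2), $U\notin\mathbf S$ and $\mathbf S$ m-separates $U,X$. It remains to show $\mathbf S\subseteq\mathbf W$, which is immediate in case 1.

In case 2, $X$ has an arrowhead and is not anterior to $U$, so it is anterior to no other vertex of $\mathbf A$. All edges at $X$ within $\mathbf A$ therefore point into $X$. The given walk thus extends to a collider walk to each vertex of $\mathbf S$.

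For the last assertion, note that two vertices with arrowheads cannot be anterior to each other. ∎

In particular, adjacencies at $V$ are exact in $\mathcal L$, and an unshielded collider $V\ast\!\!\to X\leftarrow\!\!\ast U$ gives $V\Rightarrow X$.

**Lemma 3.** Let $\pi=\langle U,Q_1,\dots,Q_k,B,C\rangle$ be discriminating in $\mathcal P$, with all vertices in $\mathbf W$ and $C\in\mathbf H$. Suppose $\mathcal L$ has the arrowheads of $\pi$ at every $Q_i$. If $B$ is a collider on $\pi$ in $\mathcal M$, it is one in $\mathcal L$. Otherwise $B\to C$ in $\mathcal L$.

*Proof.* Since $U\ast\!\!\to Q_1\to C$, we have $C\notin\mathrm{Ant}(U)$. So $U,C$ are nonadjacent in $\mathcal L$ by Lemma 2.

Let $\mathcal N$ be a MAG represented by $\mathcal L$. The unshielded non-collider $\langle U,Q_1,C\rangle$ gives $Q_1\to C$ in $\mathcal N$. Suppose $Q_1,\dots,Q_i$ are parents of $C$ in $\mathcal N$, with $i<k$. Then $\langle U,Q_1,\dots,Q_{i+1},C\rangle$ is discriminating in both $\mathcal N$ and $\mathcal M_{\mathbf W}$, so $Q_{i+1}\to C$ by (F3).

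Thus $\pi$ is discriminating in $\mathcal N$, and $B$ has the same status as in $\mathcal M$. If $B$ is a non-collider, it is anterior to $C$, either directly or through $Q_k$. Hence $B\to C$. ∎

### B.2 Proofs of Theorem 1 and Corollary 1

In $\mathcal G_k$, the unshielded collider $T\to Z\leftarrow Y_2$ makes the arrowhead at $Z$ invariant. Now replace all edges into $Z$ by bidirected edges. The result is ancestral, and it has the same m-separations. Indeed, in both graphs $Z$ is adjacent to everything, blocks every path through it when not conditioned on, and connects every other pair when conditioned on. Hence the PAG has $T\circ\!\!\to Z$.

In $\mathcal G_k^i$, the path $\langle B_1,Y_0,\dots,Y_i,J,Y_{i+1},Z\rangle$ is uncovered and has no collider. Its first edge has an invariant arrowhead at $T=Y_0$. By (E), $T$ is an ancestor of $Z$ in every member, so the PAG has $T\to Z$.

Marginalizing $J$ turns $\mathcal G_k^i$ into $\mathcal G_k$. Only $Y_i$ and $Y_{i+1}$ have $J$ in their blankets. For every other vertex of $\mathcal G_k$, the set $\mathrm{MB}^+$ is the vertex set of $\mathcal G_k$ in both graphs, so the local PAGs agree.

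A sufficient set therefore meets each pair $\{Y_i,Y_{i+1}\}$. It contains at least $\lfloor(k-1)/2\rfloor$ of $Y_2,\dots,Y_k$, and $|\mathrm{MB}(T)|=k+3$. Finally, every edge leaving $\{B_1,B_2,T\}$ has an invariant arrowhead at its other end. So no other vertex is potentially anterior to $T$.

For the corollary, compare $\mathcal G_2^1$ with $\mathcal G_2$ plus an isolated vertex $J$. The local PAGs at $T,B_1,B_2$ agree, but the stars differ. LoCaLS and LoCL orient $T\to Y_1$ upon opening $T$, and find the arrowhead at $Z$ whenever they find an edge to $Z$. They therefore open only these three vertices and return the same answer on both graphs. ∎

### B.3 Proof of Theorem 2

Say that $X\in\mathbf H$ is *anchored by $Z$* if $Z\ast\!\!\to X$ in $\mathcal L$, and either $Z=V$ or $Z\leftrightarrow X$ in $\mathcal P$. Call an arrowhead $Y\ast\!\!\to X$ of $\mathcal P$ *relevant* if $X\in\mathbf H$, and either $X$ is anchored or $Y\leftrightarrow X$ in $\mathcal P$.

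It suffices to show that every relevant arrowhead is in $\mathcal L$. Each $X$ in the theorem is then anchored, so all its arrowheads are in $\mathcal L$. Conversely, an edge of $\mathcal L$ into $X$ is real by Lemma 2, so its arrowhead is in $\mathcal P$.

**Claim.** *If a relevant arrowhead $Y\ast\!\!\to X$ is missing from $\mathcal L$, then $Y\in\mathbf H$, and either $Y\leftrightarrow X$ in $\mathcal P$ or $Y$ is anchored.*

This is clear if $Y\leftrightarrow X$. Otherwise $Y\preceq X$, and $X$ is anchored by some $Z\ne Y$. The missing mark is a circle in $\mathcal L$, so P1 gives $Z\ast\!\!\to Y$ in $\mathcal L$. If $Z=V$, we are done. If not, then $Z\leftrightarrow X$ and $Z\in\mathbf H$. In a member with $Y\to X$ we have $Z\notin\mathrm{Ant}(Y)$, so the edge between $Z$ and $Y$ is real by Lemma 2. Lemma 1(b) excludes $Z\preceq Y\preceq X$. Thus $Z\leftrightarrow Y$ in $\mathcal P$, and $Z$ anchors $Y$. This proves the claim.

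Suppose now that $Y\ast\!\!\to X$ is the earliest relevant arrowhead missing from $\mathcal L$. Then $Y\in\mathbf H$, and P1 gives
$$B\ast\!\!\to X\text{ in }\mathcal L\quad\text{implies}\quad B\ast\!\!\to Y\text{ in }\mathcal L.\tag{1}$$
We reach a contradiction for each way of placing this arrowhead.

*R0.* Here $Y\ast\!\!\to X\leftarrow\!\!\ast B$ is unshielded in $\mathcal M$. Since the arrowhead is missing, $Y,B$ are adjacent in $\mathcal L$. By Lemma 2, $B\notin\mathbf H$ and $Y\in\mathrm{Ant}(B)$ in every member. As $B\notin\mathbf H$, some member has $B\to X$, and there $Y\in\mathrm{Ant}(X)$. So $Y\leftrightarrow X$ is not in $\mathcal P$, and $X$ is anchored. The claim, applied to $B$, puts $B\ast\!\!\to X$ in $\mathcal L$. Now (1) contradicts $Y\in\mathrm{Ant}(B)$.

*R1.* Here $U\ast\!\!\to Y\to X$ with $U,X$ nonadjacent. By the claim, $Y$ is anchored, so the earlier arrowhead $U\ast\!\!\to Y$ is in $\mathcal L$. Since $X\notin\mathrm{Ant}(U)$, Lemma 2 makes this triple an unshielded non-collider of $\mathcal L$. Hence $Y\to X$ in $\mathcal L$.

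*Triangle step.* Let $Y\ast\!\!\to B\ast\!\!\to X$ be the earlier arrowheads. We first show that $Y\leftrightarrow B$ in $\mathcal P$. If $B\ast\!\!\to X$ is relevant, it is in $\mathcal L$, and (1) gives the assertion. Otherwise $X$ is not anchored and $B\preceq X$. Then $Y\leftrightarrow X$, and Lemma 1(b) excludes $Y\preceq B$, which again gives the assertion.

Thus $Y\ast\!\!\to B$ is relevant and lies in $\mathcal L$. The edge between $B$ and $X$ is not bidirected in $\mathcal P$, so it has no arrowhead at $B$ in $\mathcal L$. Lemma 1(a) gives $Y\ast\!\!\to X$ in $\mathcal L$.

*R3.* Here $A\ast\!\!\to X\leftarrow\!\!\ast B$, and $\langle A,Y,B\rangle$ is an unshielded non-collider. It is enough to put both these arrowheads in $\mathcal L$, since (1) then makes $Y$ a collider. They are in $\mathcal L$ if $X$ is anchored.

Otherwise $Y\leftrightarrow X$. We may assume $B\notin\mathrm{In}(Y)$. Lemma 1(b) then forces $B\leftrightarrow X$, so $B\in\mathbf H$. If $A\notin\mathbf H$, then $A\preceq X$, so $A\in\mathrm{In}(Y)$ by Lemma 1(b). This gives $Y\to B$ and $B\notin\mathrm{Ant}(A)$. Whether or not $A\in\mathbf H$, Lemma 2 shows that $A,B$ are nonadjacent in $\mathcal L$. So the collider at $X$ appears in $\mathcal L$.

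*R4, with $X$ the discriminated collider.* The path is $U\ast\!\!\to Q_1\leftrightarrow\cdots\leftrightarrow Q_k\leftrightarrow X\leftrightarrow C$, and all its vertices after $U$ lie in $\mathbf H$. Its arrowheads at the $Q_i$ are earlier. Those on bidirected edges are relevant and hence in $\mathcal L$. So $Q_1$ is anchored, and $U\ast\!\!\to Q_1$ is in $\mathcal L$ too. Lemma 3 puts both arrowheads at $X$ in $\mathcal L$. ∎

### B.4 Proof of Theorem 3

Let $\mathbf D$ be the set of $X\in\mathrm{Out}(V)$ for which $V\Rightarrow X$ fails.

**Lemma 4.** Let $X\in\mathbf D$.

(a) $X$ is not paired. In particular, $X\notin\mathrm{In}(V)$.

(b) Every $B\in\mathrm{In}(X)\setminus\{V\}$ is adjacent to $V$, and $V\Rightarrow B$ fails.

If $V$ lies on no undirected edge of $\mathcal P$, the following also hold.

(c) Any two nonadjacent vertices of $\mathrm{In}(X)$ both lie in $\mathrm{In}(V)$.

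(d) For each $Y\in\mathrm{In}(X)\cap(\mathbf D\cup\{V\})$, some $U\in\mathrm{In}(Y)$ is nonadjacent to $X$.

*Proof.* (a) This follows from Theorem 2, since $X\in\mathbf H$.

(b) If $B,V$ were nonadjacent, the unshielded collider at $X$ would give $V\Rightarrow X$. By (a), the edge from $B$ to $X$ has no arrowhead at $B$. So $V\Rightarrow B$ would also give $V\Rightarrow X$, by Lemma 1(a) in $\mathcal L$.

(c) Let $A,B$ be such vertices. By (b), both are neighbors of $V$. Suppose $\langle A,V,B\rangle$ is a non-collider, and take a member in which the edge between $V$ and $A$ is not undirected. One of three cases holds in this member.

- $A\ast\!\!\to V$. Then $V\to B$ and $B\notin\mathrm{Ant}(A)$.
- $V\to A$ and $A\notin\mathrm{Ant}(B)$.
- $V\to A$ and $A\in\mathrm{Ant}(B)$. Then $V\to B$ and $B\notin\mathrm{Ant}(A)$.

In each case, Lemma 2 shows that $A,B$ are nonadjacent in $\mathcal L$. So $A\ast\!\!\to X\leftarrow\!\!\ast B$ in $\mathcal L$. Since $V\Rightarrow X$ fails, Lemma 1(a) gives $A\ast\!\!\to V\leftarrow\!\!\ast B$, a contradiction.

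(d) We induct on the time at which $Y\ast\!\!\to X$ is placed, over all $X\in\mathbf D$ at once. Note that $Y\notin\mathrm{In}(V)$. Rule R1 gives the conclusion directly. Rule R0 is excluded by (c), and the collider case of R4 by (a).

In R3, the two nonadjacent vertices of $\mathrm{In}(X)$ lie in $\mathrm{In}(V)$ by (c). They then lie in $\mathrm{In}(Y)$, by Lemma 1(a) if $Y\ne V$. But $Y$ is a non-collider between them, so R3 is excluded.

This leaves a triangle step $Y\ast\!\!\to B\ast\!\!\to X$. Here $B\ne V$, since $Y\notin\mathrm{In}(V)$. By (b), $B$ is adjacent to $V$. We have $B\in\mathrm{Out}(V)$: this is immediate if $Y=V$, and otherwise follows from Lemma 1(a), since $Y$ is not paired. So $B\in\mathbf D$ by (b).

By induction, some $U\in\mathrm{In}(Y)$ is nonadjacent to $B$, and in particular $U\ne X$. If $U$ were adjacent to $X$, then (a) and Lemma 1(a) would give $U\in\mathrm{In}(X)$. Then (c) would give $B\in\mathrm{In}(V)$, contrary to (a). So $U$ is nonadjacent to $X$. ∎

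*Proof of Theorem 3.* Part (a) follows from Lemma 4(a,d) with $Y=V$ in one direction, and from Lemma 1(a) in the other.

For (b), first observe the following. If $U\ast\!\!\to Y\to X$ is unshielded in $\mathcal P$ with $X,Y\in\mathbf H$, then it is unshielded in $\mathcal L$ by Lemma 2. Part (a) therefore computes $\mathrm{Out}(V)$ and $\mathbf D$ from $\mathcal L$ and $\mathrm{In}(V)$.

If $X\notin\mathrm{Out}(V)$, then $\mathrm{In}(X)=\mathrm{In}(V)$ by Lemma 1(c). If $V\Rightarrow X$, use Theorem 2. For $X\in\mathbf D$, we claim that $\mathrm{In}(X)$ consists of exactly:

1. the vertex $V$;
2. the neighbors $Y\notin\mathrm{Out}(V)$ of $V$ that are adjacent to $X$ in $\mathcal L$;
3. the vertices $Y\in\mathbf D$ for which $\langle U,Y,X\rangle$ is an unshielded non-collider of $\mathcal L$ for some $U\in\mathrm{In}(Y)$.

Every vertex of $\mathrm{In}(X)$ is listed, by Lemma 4(b,d) and the observation.

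Conversely, in item 2 some member has $Y\in\mathrm{Ant}(V)$, and hence $X\notin\mathrm{Ant}(Y)$. So the edge is real. It has an arrowhead at $X$ in $\mathcal P$, since otherwise Lemma 1(a) gives $Y\in\mathrm{Out}(V)$. In item 3 both edges are real, so $Y\to X$ in $\mathcal P$.

The arrowheads within $\mathbf D$ define an acyclic relation, by Lemmas 4(a) and 1(b). Induction along it shows that iterating items 1–3 from empty sets finds every $\mathrm{In}(X)$. ∎

### B.5 Proof of Theorem 4

**Lemma 5.** Let $\langle U,Q_1,\dots,Q_k,V,X\rangle$ be discriminating in $\mathcal P$, with $V$ a non-collider in some member. If $V\Rightarrow Q_k$, then $V\to X$ in $\mathcal L_V$.

*Proof.* The vertices $Q_i$ with $i<k$ are paired and lie in $\mathbf H$. So Theorem 2 applies to every $Q_i$. Also $X\in\mathbf H$, because $V\ast\!\!\to Q_k\to X$. By (F3), $V$ is a non-collider in $\mathcal M$. Apply Lemma 3. ∎

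The next lemma shows that one blanket contains the conclusion of R9, however long the path is.

**Lemma 6.** Let $V\in\mathrm{Up}(X)$, and let $\langle V=Z_0,\dots,Z_m\rangle$, with $m\ge2$, be an uncovered potentially directed path in $\mathcal P$ avoiding $X$. Suppose that $Z_1,\dots,Z_{m-1}$ are nonadjacent to $X$, that $Z_m$ is adjacent to $X$, and that $X\notin\mathrm{In}(Z_m)$. Then $\mathcal L_V$ has a tail at $V$ on the edge to $X$.

*Proof.* All consecutive triples of $\langle Z_0,\dots,Z_m,X\rangle$ are unshielded non-colliders. Take a member $\mathcal M'$ with a tail at $V$ toward $Z_1$. By (E), each $Z_i$ is anterior in $\mathcal M'$ to all later vertices and to $X$. Thus $V\to X\leftarrow Z_m$ in $\mathcal M'$, and $Z_m\in\mathbf W$.

*Case 1: $Z_m$ is nonadjacent to $V$.* Successive vertices of $\mathbf W$ on the path are adjacent in $\mathcal L$, since no subset of $\mathbf W$ blocks the subpath between them. Choose a shortest subsequence $V=Y_0,\dots,Y_r=Z_m$ that is a path in $\mathcal L$. It is uncovered in $\mathcal L$, and $r\ge2$.

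In $\mathcal M'$, $X$ is anterior to none of $Y_1,\dots,Y_{r-1}$. By Lemma 2, it is nonadjacent to them in $\mathcal L$. Hence all consecutive triples of $\langle X,V,Y_1,\dots,Y_r,X\rangle$ are unshielded non-colliders in $\mathcal M'_{\mathbf W}$, and so in every MAG represented by $\mathcal L$. In such a MAG, $X\ast\!\!\to V$ would force $V\to Y_1\to\cdots\to X$ by (E). This is impossible.

*Case 2: $Z_m$ is adjacent to $V$.* Let $j$ be least such that $Z_j,\dots,Z_m$ are all adjacent to $V$. Then $j\ge3$, because $Z_2$ is not adjacent to $V$.

Since the path is potentially directed, some member has $V\ast\!\!\to Z_1$. In that member $Z_1\to\cdots\to Z_j$, so $V\ast\!\!\to Z_j\leftarrow Z_{j-1}$ is an unshielded collider. Thus $V\Rightarrow Z_j$, and repeated use of Lemma 1(a) in $\mathcal L$ gives $V\Rightarrow Z_m$.

The same lemma gives $Z_j\to\cdots\to Z_m\to X$ in $\mathcal P$. So $\langle Z_{m-1},Z_m,V,X\rangle$ is discriminating in $\mathcal P$, and $V$ is a non-collider on it in $\mathcal M'$. Apply Lemma 5. ∎

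*Proof of Theorem 4.* Write $\Omega=\Omega(A,X)$ and $\Phi=\Phi(A,X)$.

*Soundness.* Every basic pair has an invariant tail. In (T2), the two second vertices form an unshielded non-collider at $V$. So in each member one of the two walks starts with a tail, and (E) applies to it. By induction, every vertex of $\Phi\setminus\{X\}$ is anterior to $X$ in every member. It is therefore a parent of $X$ in $\mathcal P$.

*Completeness.* Theorem 3(a), together with R6 for vertices on undirected edges, gives
$$V\ast\!\!\to Y\text{ in }\mathcal P\quad\text{implies that}\quad V\Rightarrow Y\ \text{ or }\ (V,Y)\text{ is basic}.\tag{2}$$
Give basic tails rank zero, and rank all other tails above them by their time of placement. We prove the following statement by induction on rank. The theorem is the case $V=A$, $Y=X$.

> If $V\in\Omega$, $Y\in\Phi$, and $\mathcal P$ has a tail at $V$ on an edge to $Y$, then $V\in\Phi$.

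For a basic tail, use (T1). Any other tail is placed by R4, R8, R9 or R10. Then $V\to Y$ in $\mathcal P$, and $V\Rightarrow Y$ by (2).

Suppose first that $Y\ne X$ and some $U\in\mathrm{In}(Y)$ is nonadjacent to $X$. By soundness, $Y\to X$. So $\langle U,Y,V,X\rangle$ is discriminating, with $V$ a non-collider. By Lemma 5, $(V,X)$ is basic, and $V\in\Phi$.

We may therefore assume that $Y=X$, or that all of $\mathrm{In}(Y)$ is adjacent to $X$. Lemma 1(a,b) then gives
$$\mathrm{Up}(Y)\subseteq\mathrm{Up}(X).\tag{3}$$

*R9.* Cut the path at its first vertex after $V$ that is adjacent to $Y$. Lemmas 1(b) and 6 show that $(V,Y)$ is basic. So this case does not occur.

*R8.* There is a vertex $Z$ with $Z\to Y$ and with a tail at $V$ toward $Z$, where both tails have lower rank. By (3), $Z\in\Omega$. Induction gives first $Z\in\Phi$ and then $V\in\Phi$.

*R4.* Let $Q_k$ precede $V$ on the discriminating path. If $V\Rightarrow Q_k$, Lemma 5 would make $(V,Y)$ basic. So $(V,Q_k)$ is basic by (2). The edge $Q_k\to Y$ is earlier, and the argument for R8 applies with $Z=Q_k$.

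*R10.* Consider either of the two paths, $\langle V=Z_0,\dots,Z_m\rangle$, where $Z_m\to Y$ is earlier. By Lemma 1(b), the path avoids $Y$, and each of its vertices adjacent to $Y$ lies in $\mathrm{Up}(Y)$.

If some vertex of the path is nonadjacent to $Y$, let $Z_j$ be the first. Apply Lemma 6 to the subpath from $Z_{j-1}$ to the next vertex adjacent to $Y$. It shows that $(Z_{j-1},Y)$ is basic. Hence $j\ge2$, and we cut the path at $Z_{j-1}$.

Both paths now lie in $\mathrm{Up}(Y)$, and so in $\Omega$ by (3). Their second vertices are unchanged. Each ends at a vertex whose tail toward $Y$ has lower rank, and this vertex lies in $\Phi$ by induction. So (T2) gives $V\in\Phi$. ∎

### B.6 Proof of Theorem 5

Rules (I1)–(I3) are correct by Theorems 2 and 3, since a non-root lies on no undirected edge. By Lemma 1(c), they record only non-roots. We analyze a call Search($A$) in which $A$ has no record yet.

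*$A$ is not a root.* Put $k=\rho(A)$. Let $V_k,\dots,V_0=A$ be a potentially anterior path from a collider vertex $V_k$. All its vertices are non-roots. Suppose $A$ still has no record once all queued vertices of search depth at most $k$ have been processed.

If $V_0,\dots,V_i$ are open, a record for $V_i$ would pass to $A$ by (I3). By induction on $i$, each $V_i$ is therefore queued at depth at most $i$, has no record, and is expanded. The induction step uses the fact that $V_i\Rightarrow V_{i+1}$ fails.

If $V_k$ is paired, Theorem 2 and (I2) record it. Otherwise there is an unshielded collider $Y\ast\!\!\to V_k\leftarrow\!\!\ast Y'$ with $Y\notin\mathrm{Out}(V_k)$. Then $Y$ is open after $V_k$ is expanded, and (I1) records $V_k$. Both cases are contradictions. This proves (a), and shows that step 3 of Search records nothing in this call.

*$A$ is a root.* We claim that after a root $V$ is expanded, all its non-root neighbors have records. Otherwise, choose an unrecorded one, $X$, whose first arrowhead is earliest.

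By Lemma 1(c), $X\in\mathrm{Out}(V)$. By (I1), $V\Rightarrow X$ fails. Lemma 4(a,b) then shows that $X$ is not paired and that every vertex of $\mathrm{In}(X)$ is open. If $X$ is the middle of an unshielded collider, (I1) records it. Otherwise Lemma 1(d) gives a parent $X'$ with an earlier arrowhead. By Lemma 4(b), $X'$ is a neighbor of $V$, so it has a record by the choice of $X$. Then (I3) records $X$. This proves the claim.

Thus only roots are expanded, and every root neighbor of an expanded vertex is queued. The expanded set is exactly $\mathbf K(A)$, so step 3 of Search is correct. All neighbors of $\mathbf K(A)$ also have records. If $\mathbf K(A)$ has no undirected edge, Theorem 3(a) gives $V\Rightarrow X$ for each non-root neighbor $X$ of each $V\in\mathbf K(A)$. Such neighbors are never queued. This proves (b).

*The star.* After Search($T$), the target and all its neighbors outside $\mathrm{In}(T)$ have records. Its bidirected edges appear in $\mathcal L_T$, and their other ends are recorded by (I1). This identifies $\mathrm{Up}(T)$. After step 1 of StarLearn, all neighbors of $T$ have records.

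In step 2, let $V\in\Omega(A,X)$ be open and recorded. Each neighbor $Y\notin\mathrm{In}(V)$ has a record, by (I3) or by the root case above. So we can test whether $Y\in\mathrm{Up}(X)$, and thereby trace $\Omega(A,X)$.

Conditions 1 and 2 of Definition 3 are read from the open blankets and the records. Condition 3 applies only if $V$ is a root. In that case, Lemma 1(c) shows that $A$ is a root and $V\in\mathbf K(A)$. All edges incident to this component, and their arrowheads, are known. So $\Phi(A,X)$ is computed correctly, and Theorem 4 gives the mark at $A$. Step 3 is correct by the properties of $\mathcal P^+$.

Finally, $\Omega(A,X)\subseteq\mathrm{In}(X)$, and either $X=T$ or $T\ast\!\!\to X$. So step 2 stays in $\mathrm{MB}^+(T)$ and within distance two of $T$. ∎

### B.7 Proof of Theorem 6

Fix $V\in\mathbf K$. Since $\mathbf K$ has no undirected edge, R5 never applies there, and hence neither do R6 and R7. All edges within $\mathbf K$ are therefore $\circ\!\!-\!\!\circ$.

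Maximum cardinality search orients a chordal graph acyclically, without unshielded colliders, and with any chosen vertex as a source. By (F4), there is thus a member in which all edges at $V$ are directed away from $V$. Add two new vertices and the edges $U\to V\leftarrow U'$ to this member.

The new graph is ancestral and has the same m-separations within $\mathbf O$. The empty set separates $U$ from $U'$, and $\{V\}$ separates each of them from every other old vertex. So it is a MAG. No old vertex except $V$ has a collider path to a new one. Hence $\mathcal L_Y$ is unchanged for every $Y\in\mathbf O\setminus\{V\}$.

It remains to show that the star changes. This is clear if $V=T$. Otherwise take a shortest path from $V$ to $T$ within $\mathbf K\cup\{T\}$, and prefix it with $U$. This path is uncovered. It has no collider, because all old edges at $V$ point away from $V$ and the other interior vertices are roots of $\mathcal P$.

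The arrowhead $U\ast\!\!\to V$ is invariant in the new class. By (E), the last edge of the path is $A\to T$ in the new PAG. In $\mathcal P$, it was $A\circ\!\!-\!\!\circ T$ or $A\circ\!\!\to T$. So no set that omits $V$ is sufficient. ∎
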